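# A Sharp Limit on Cross-Modal Sparsity in Causal Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Multimodal causal representation learning aims to recover the latent factors behind several kinds of measurement. Sun et al. (2025) propose to find them by keeping the number of causal edges between modalities small. This criterion needs no parametric model, which raises the question of how much it can identify.

We determine exactly how low the count can always be driven when decoders are continuous and injective. For $M$ modalities with $n$ latent variables in total, let $\kappa=(M-1)n-\binom M2$. Every model satisfying a unique continuation condition has an observationally identical, entangled representation with at most $\kappa$ cross-modal edges, whatever its true graph. The condition covers linear Gaussian models and tanh-network mechanisms with Gaussian noise. An explicit Gaussian mixture shows that $\kappa$ is optimal for every number of modalities and all latent dimensions. For two modalities, $n-1$ edges thus suffice where the truth may have $n^2/4$.

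## 1 Introduction

A multimodal dataset measures one system in several ways, for instance through retinal images and sleep recordings. Even when the latent subspace of each modality is known, its coordinates are determined only up to an invertible map. Interpreting individual factors requires a principle for choosing among these maps.

Sun et al. (2025) propose sparsity as that principle. Mixing the factors of one modality should spread each causal connection over several coordinates, so the true coordinates should have the fewest cross-modal edges. Benhamza et al. (2026) and Li et al. (2026) build on this idea. All three assume differentiable decoders and argue through Jacobians. The edge count itself involves no derivatives, so one might hope that invertibility and continuity are enough.

In this work, we show that they are not, and we find the exact size of the obstruction.

- **Construction.** All but one coordinate of each modality can be made mutually independent, exactly and simultaneously (Theorem 4.2). A graph with more than $\kappa$ cross-modal edges is therefore never the sparsest explanation.
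- **Lower bound.** Some analytic distributions need $\kappa$ edges in every representation (Theorem 4.3).
- **Scope.** Models satisfying the sparsity condition of Sun et al. can be undercut by an arbitrarily large factor (Proposition 4.4).

Section 5 adds two elementary observations about smooth decoders. One is a counterexample to the component-wise theorem of Sun et al. as stated.

## 2 Related Work

**Identifiable multimodal CRL.** Yao et al. (2024) identify shared blocks. Morioka & Hyvärinen (2024) identify components under a structured form of the latent density. Sun et al. (2025) replace that form by cross-modal sparsity. Their criterion is adapted to partially shared latents by Benhamza et al. (2026) and to pairwise data by Li et al. (2026). Zhang et al. (2024) count edges of the Markov network instead, a criterion that our results do not address.

**Non-identifiability.** A single random vector can be given independent coordinates (Hyvärinen & Pajunen, 1999). Doing this in each modality gives no control over cross-modal edges. For two jointly Gaussian modalities, canonical correlation analysis reduces those edges to a matching (Hotelling, 1936). For general distributions, we know of no earlier subquadratic bound.

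**Constructions of independence.** Lyapunov's convexity theorem gives measurable partitions that finitely many atomless distributions cannot tell apart (Dvoretzky et al., 1951). Romanovskii & Sudakov (1965) construct related independent partitions. Here each modality faces an infinite-dimensional family of conditional laws, and the partitions must become continuous coordinates. We borrow rapid oscillation from convex integration (Gromov, 1986), and limits of ever finer measure-preserving maps from Oxtoby & Ulam (1941) and Anosov & Katok (1970).

## 3 Latent Multimodal Causal Models

**Data-generating processes.** There are $M\ge2$ latent blocks $z^{(m)}\in\mathbb R^{d_m}$, with $n=\sum_m d_m$. Following Sun et al.,
$$z_i=g_i(\mathrm{Pa}(z_i),\epsilon_i),\qquad x^{(m)}=g^{(m)}(z^{(m)},\eta^{(m)}).$$
The latent graph is acyclic, all noises are independent, and each $g^{(m)}$ is a diffeomorphism onto its image. Let $p$ be the density of $z$, and $p_m$ that of $z^{(m)}$.

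**Representations.** A *representation* of $p$ consists of:

1. a vector $\hat z\in\mathbb R^n$ with a positive continuous density;
2. a DAG with respect to which $\hat z$ is Markov;
3. continuous injections $\Phi_m:\mathbb R^{d_m}\to\mathbb R^{d_m}$ such that $(\Phi_m(\hat z^{(m)}))_m$ has density $p$.

By invariance of domain, $\Phi_m$ is a homeomorphism onto an open set, which has full measure. The decoders $g^{(m)}(\Phi_m(\cdot),\eta^{(m)})$ therefore reproduce the observations exactly and identify every latent subspace. A component $z_j$ is *recovered* if some coordinate of $\hat z$ is almost surely an invertible function of it.

**Example.** In the *hub graph*, modality $m$ consists of $d_m-1$ sources $u_m$ and one hub $s_m$. The parents of $s_m$ are all the sources and $s_1,\dots,s_{m-1}$. This graph has $n-M$ edges within modalities and
$$(M-1)(n-M)+\binom M2=\kappa$$
edges between them. Two modalities with 20 factors each give $\kappa=39$, out of 400 possible edges.

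**Goal.** We seek the smallest number of cross-modal edges that suffices to represent every model.

## 4 Non-identifiability Theory

**Remarks on the problem.** Let $G_{ml}$ be the Jacobian of the mechanisms of modality $m$ with respect to modality $l$. Sun et al. assume that
$$\sum_{m\ne l}\|T_m^{-1}G_{ml}T_l\|_0>\sum_{m\ne l}\|G_{ml}\|_0\tag{S}$$
whenever the invertible matrices $T_m$ are not all generalized permutations. This is a condition at each point. An edge can also disappear because dependence cancels when a variable is integrated out, and (S) does not control such cancellation.

**Our high-level approach.** A distribution is Markov to the hub graph exactly when its sources are mutually independent. We arrange this by winding the curves along which the hubs vary (Section 4.1). We then show that no hub edge can in general be spared (Section 4.2).

### 4.1 Collapsing the Latent Graph

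**Condition 4.1.** For each modality $m$:

- **A1 [Positivity].** The densities $p$ and $p_m$ are smooth and positive.
- **A2 [Unique continuation].** For bounded measurable $\psi$, if $x\mapsto\mathbb E[\psi(z^{(-m)})\mid z^{(m)}=x]$ vanishes on a nonempty open set, then it vanishes everywhere.

**Discussion on the conditions.** The graph is unrestricted. The condition holds for every model $z_i=f_i(\mathrm{Pa}(z_i))+\epsilon_i$ with nondegenerate Gaussian noise in which the $f_i$ extend holomorphically to a strip with bounded gradient. Linear maps and tanh networks qualify. It also holds for Gaussian mixtures with a common covariance. Appendix A.5 verifies both claims.

**Theorem 4.2 (Collapse).** *If $p$ satisfies Condition 4.1, then it has a representation on the hub graph, and hence one with at most $\kappa$ cross-modal edges. The representation can be chosen so that no component of any modality with $d_m\ge2$ is recovered.*

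**Interpretation and proof sketch.** We alternate between modalities. Suppose the sources are independent when tested at a finite resolution. We rearrange one modality so that its sources pass the test at all resolutions, against the finitely many current tests of the others.

The key point is that the displacement needed is bounded by the mesh of that modality. It does not depend on how many constraints there are or how badly they are conditioned. We can therefore refine the meshes fast enough for the maps and their inverses to converge. The proof is in Appendices A.1 and A.2.

**The omitted null set.** One cannot also require every $\Phi_m$ to be onto. Take $M=2$, $d_1,d_2\ge2$ and $p=\frac12N(0,I)+\frac12N(0,4I)$. Then $p>p_1p_2$ whenever both blocks lie outside a large ball. If the $\Phi_m$ are homeomorphisms of $\mathbb R^{d_m}$, a large value of a coordinate forces its block outside that ball. No two coordinates from different modalities are then independent.

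### 4.2 A Matching Lower Bound

**Theorem 4.3 (Optimality).** *Fix any $M$ and $d_1,\dots,d_M$. Draw $a_1,a_2,\dots$ independently and uniformly from $[0,1]^n$, and let*
$$p=\sum_{k\ge1}2^{-k}N(a_k,I).$$
*Then $p$ satisfies Condition 4.1. Almost surely, in every representation of $p$, each modality has a vertex adjacent to all vertices of the other modalities. In particular, every representation has at least $\kappa$ cross-modal edges.*

**Interpretation and proof sketch.** The two theorems give
$$\max_{p\text{ satisfying Condition 4.1}}\ \ \min_{\text{representations of }p}\ \#\{\text{cross-modal edges}\}=(M-1)n-\binom M2 .$$
Suppose the last vertex of a $d$-dimensional modality misses an edge. Then $d$ ratios of conditional probabilities depend on only $d-1$ coordinates. For this mixture, the Jacobian determinant of those ratios is a positive multiple of the Laplace transform of a nonzero measure. It is thus nonzero almost everywhere, which is a contradiction. The proof, in Appendix A.3, applies even to measurable injective decoders.

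**Implications.** A true graph with more than $\kappa$ cross-modal edges is strictly beaten. Charging for edges within modalities adds only $n-M$ to the competitor's cost. Assumption (S) gives no protection.

**Proposition 4.4.** *Let $d_m=d\ge3$ for all $m$, and let $M>4d^3+2d+1$. Some linear Gaussian model satisfies (S) everywhere and has $(d^2-1)\binom M2$ cross-modal edges, whereas $\kappa=(2d-1)\binom M2$.*

The proof is in Appendix A.4.

## 5 Estimation with Smooth Decoders

**Ties.** Sun et al. claim that, under (S) and their subspace conditions, any exact fit with no more cross-modal edges than the truth recovers every component. Consider three directly observed modalities $a$, $b$ and $(y_1,y_2)$, where
$$y_1=a+\epsilon_1,\qquad y_2=b+\epsilon_2,$$
and $a,b,\epsilon_1,\epsilon_2$ are independent standard normals. Regressing the other modalities on any one of them gives a coefficient matrix of full column rank, so the subspace conditions hold. The nonzero cross-modal blocks are the two unit vectors, so (S) holds.

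Now put $\hat y_1=y_1+y_2$ and $\hat y_2=y_2$. Then
$$\hat y_1=a+\hat y_2+\epsilon_1,\qquad \hat y_2=b+\epsilon_2 .$$
This model also has two cross-modal edges, but it does not recover $y_1$. The transformation rule in their proof predicts an edge $b\to\hat y_1$, which the edge $\hat y_2\to\hat y_1$ absorbs. Jin & Syrgkanis (2023) study a related ambiguity. Unlike Theorem 4.2, this example is removed by counting all edges.

**Penalized likelihood.** Let $D(z)=\mathrm{KL}(p\,\|\prod_m p_m)$, and define $D$ likewise for any tuple of blocks. The next statement uses the familiar space-filling idea (see Bailey & Telgarsky, 2018).

**Proposition 5.1.** *Suppose $D(z)<\infty$. For every $\varepsilon>0$, there are diffeomorphisms of the blocks after which the law of $z$ is within KL divergence $\varepsilon$ of a model with $\binom M2$ cross-modal edges.*

*Proof.* Write $z^{(m)}=(y_m,t_m)$ with $t_m$ scalar, and replace $t_m$ by $s_m=\delta t_m+w_m(y_m)$. Choose $w_m$ smooth and equal to distinct integers on finitely many small disjoint cubes that carry most of the mass of $y_m$. For small $\delta$, the value $s_m$ determines the cube and $t_m$ with high probability.

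Along a sequence of such choices, functions of $s_m$ converge in probability to $z^{(m)}$. Data processing and weak lower semicontinuity of KL give $D(s)\to D(z)$. The model $p(s_1,\dots,s_M)\prod_mp(y_m\mid s_m)$ needs cross-modal edges only among the $s_m$. The divergence to it equals $D(z)-D(s)$. ∎

Hence, for any $\lambda>0$, a true model with more than $\binom M2$ cross-modal edges does not minimize $\mathrm{KL}+\lambda\cdot\#\{\text{cross-modal edges}\}$ over unrestricted smooth decoders.

## 6 Conclusion and Limitations

With continuous injective decoders, $(M-1)n-\binom M2$ cross-modal edges suffice for every model satisfying Condition 4.1, and no smaller number does. Any guarantee from edge counting for denser graphs must rely on further restrictions on the competing models.

**Limitations:** The decoders in Theorem 4.2 need not be differentiable, and their images omit a null set. The optimal count for exact representations by diffeomorphisms remains open. We also do not characterize the identifiable graphs with fewer than $\kappa$ edges.

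## Appendix A: Proofs

### A.1 A Local Balancing Lemma

**Notations.** Let $U=(\mathbb R/\mathbb Z)^r$ with $r\ge1$, and let $C=U\times[0,1]$. Both carry Lebesgue measure and the maximum metric. Put $\Lambda(x)=\prod_j(1-|x_j|)_+$. For $i\in(\mathbb Z/N)^r$, define
$$\varphi_i(u)=\sum_{l\in\mathbb Z^r}\Lambda(Nu-i-Nl),\qquad K(u,u')=N^r\sum_i\varphi_i(u)\varphi_i(u').$$
Let $\mathcal V_N$ be the span of the hat functions $\varphi_i$. Then $\mathcal V_1$ consists of the constants, $\mathcal V_N\subset\mathcal V_{2N}$, and $\bigcup_t\mathcal V_{2^t}$ is dense in the continuous functions on $U$. Also $K(u,u)>0$ and $\int K(u,u')\,du'=1$.

**Lemma A.1.** *Let $\omega:U\times(0,1)\to\mathbb R^k$ be bounded and continuous, with first component $1$. Assume that its values on every nonempty open set span $\mathbb R^k$. Put $v=\int_C\omega$, and assume*
$$\int_C\varphi(u)\,(\omega(u,s)-v)\,du\,ds=0\qquad\text{for all }\varphi\in\mathcal V_N.\tag{1}$$
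*Then there is a measure-preserving homeomorphism $F$ of $C$, moving no point by more than $3/N$, such that $\int_0^1\omega(F(u,s))\,ds=v$ for every $u$.*

*Proof.* Call a homeomorphism $H$ of $C$ *admissible* if it is the identity near $s=0$ and $s=1$ and has a continuous positive Jacobian $J_H$. The latter means that $\int(g\circ H)J_H=\int g$ for bounded measurable $g$. Write $H^*\omega=(\omega\circ H)J_H$.

Steps 1–3 construct an admissible $H=H_1H_2H_3$ with $\int_0^1H^*\omega\,ds=v$. Step 4 makes it measure preserving.

**Step 1: making local averages span.** Fix open intervals $I_1,\dots,I_r$ with disjoint closures in $(0,1)$. By the spanning hypothesis, $K(u,u)>0$ and compactness of $U$, there are finitely many points $(u_c,s_c)$ such that, for every $j$ and $u$, the vectors
$$K(u,u_c)\,\omega(u_c,s_c),\qquad s_c\in I_j,\tag{2}$$
span $\mathbb R^k$. This property survives uniformly small perturbations of the vectors. In particular, we may take the $s_c$ distinct.

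Let $g_c$ be a smooth positive probability density on $U$, concentrated near $u_c$. Choose a smooth compactly supported $\chi$ on $\mathbb R$ with $\chi(0)=0$, $\chi'(0)=1$ and $-1/\max_{c,u}g_c(u)<\chi'\le1$. Put
$$S(u,s)=s+\sum_c(g_c(u)-1)\,\tau\,\chi\big((s-s_c)/\tau\big).$$
For small $\tau$, the summands have disjoint supports in $s$, so $\partial_sS>0$. We may also assume $|S-s|<1/N$. Then $H_1(u,s)=(u,S(u,s))$ is admissible. Define
$$\alpha=H_1^*\omega,\qquad\bar\alpha(u,s)=\int K(u,u')\,\alpha(u',s)\,du'.$$

We have $\alpha(u',s_c)=g_c(u')\omega(u',s_c)$. For sufficiently concentrated $g_c$, the vectors $\bar\alpha(u,s_c)$ are therefore uniformly close to (2). Hence
$$\{\bar\alpha(u,s):s\in I_j\}\text{ spans }\mathbb R^k\quad\text{for all }u,j.\tag{3}$$
The map $H_1$ does not change integrals over $s$. So (1) and the bound on $S$ give
$$\int_0^1\bar\alpha(u,s)\,ds=v,\qquad\Big|\int_0^\sigma[\bar\alpha(u,s)]_1\,ds-\sigma\Big|\le\frac1N,\tag{4}$$
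where $[\cdot]_1$ denotes the first component.

**Step 2: realizing the average approximately.** Let $\mathcal F$ be a compact family of pairs of continuous functions $a:[0,1]\to U$ and $c:[0,1]\to\mathbb R$. We construct admissible maps $H_{2,\ell}$, preserving $s$ and moving $u$ by at most $2/N$, such that $\alpha_\ell=H_{2,\ell}^*\alpha$ satisfies
$$\sup_{(a,c)\in\mathcal F,\ \sigma\in[0,1]}\Big|\int_0^\sigma c(s)\,(\alpha_\ell-\bar\alpha)(a(s),s)\,ds\Big|\longrightarrow0.\tag{5}$$

Let $R_\varepsilon(x)=(1-\varepsilon)(\lfloor\cdot\rfloor*\rho_\varepsilon)(x)+\varepsilon x$, where $\rho_\varepsilon$ is an even mollifier of width $\varepsilon$. Then $R_\varepsilon'>0$, $R_\varepsilon(x+1)=R_\varepsilon(x)+1$ and $x-1\le R_\varepsilon(x)\le x$. For $\pi=(\lambda,t,\xi)$ in $\Pi=[0,1]\times[0,1]^r\times[-1,1]^r$, define coordinatewise
$$P_\pi(u)=(1-\lambda)u+\lambda\,\frac{R_\varepsilon(Nu+t)+\xi}{N}.$$
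This descends to a diffeomorphism of $U$ with displacement at most $2/N$.

Let $\nu$ be the law on $\Pi$ under which $\lambda=1$, $t$ is uniform, and $\xi$ independently has density $\Lambda$. The $\nu$-average of the pushforward of the density $\alpha(\cdot,s)$ by $P_\pi$ is
$$\alpha^\varepsilon(u,s)=N^r\iint\sum_l\Lambda\big(Nu-R_\varepsilon(Nu'+t)-Nl\big)\,\alpha(u',s)\,dt\,du'.$$
As $\varepsilon\to0$, $R_\varepsilon$ tends to the floor function almost everywhere. For uniform $t$, the event $\lfloor x+t\rfloor=i$ has probability $\Lambda(x-i)$. Since $\Lambda$ is Lipschitz and $\alpha$ is bounded, $\alpha^\varepsilon\to\bar\alpha$ uniformly.

Now fix $\varepsilon$. Choose continuous paths $\pi_\ell:[0,1]\to\Pi$, with $\lambda=0$ near both ends, such that the law of $(\pi_\ell(s),s)$ for uniform $s$ converges weakly to $\nu\otimes ds$. To obtain them, cycle rapidly through the atoms of finite approximations of $\nu$, spending a vanishing fraction of the time in transit. Set
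$$H_{2,\ell}(u,s)=(P_{\pi_\ell(s)}^{-1}(u),s).$$
For $(a,c)\in\mathcal F$, the functions
$$(\pi,s)\mapsto c(s)\,\alpha(P_\pi^{-1}(a(s)),s)\,\det DP_\pi^{-1}(a(s))$$
are uniformly bounded, and equicontinuous on compact subsets of $\Pi\times(0,1)$. Weak convergence gives (5) with $\alpha^\varepsilon$ in place of $\bar\alpha$. Uniformity in $\sigma$ follows from the uniform bound. Letting $\varepsilon\to0$ slowly proves (5).

**Step 3: removing the error exactly.** For each $j$, choose a smooth $b_j:C\to\mathbb R^k$, supported in $U\times I_j$, such that
$$B_j(u)=\int_0^1\bar\alpha(u,s)\,b_j(u,s)^\top ds$$
is invertible for all $u$. By (3), a smooth approximation of $1_{I_j}\bar\alpha$ will do. Apply Step 2 with the paths
$$a(s)=u+\sum_j(\theta_j\cdot b_j(u,s))\,e_j,\qquad u\in U,\quad|\theta_j|\le1,$$
and with $c$ equal to $1$ or to a coordinate of $b_j(u,\cdot)$ or $\partial_{u_j}b_j(u,\cdot)$.

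The error $\Delta_\ell(u)=v-\int_0^1\alpha_\ell(u,s)\,ds$ is continuous and has integral zero. By (4) and (5), it tends to zero uniformly. Let $E_j$ denote averaging over $u_1,\dots,u_j$, with $E_0$ the identity, and put
$$\Delta_{\ell j}=(E_{j-1}-E_j)\Delta_\ell,\qquad V_{\ell j}=\int_0^{u_j}\Delta_{\ell j}\,du_j .$$
Then $\sum_j\Delta_{\ell j}=\Delta_\ell$, and $V_{\ell j}$ is well defined on $U$. Both $\Delta_{\ell j}$ and $V_{\ell j}$ tend to zero uniformly.

Fix $j$ and write $b=b_j$. For $\theta\in\mathbb R^k$, define
$$A_\ell(u,\theta)=\int_0^1\int_0^{\theta\cdot b(u,s)}\alpha_\ell(u+te_j,s)\,dt\,ds .$$
Then $A_\ell(u,0)=0$, and the following derivatives are continuous:
$$\partial_\theta A_\ell=\int_0^1\alpha_\ell(u+(\theta\cdot b)e_j,s)\,b^\top ds,$$
$$\partial_{u_j}A_\ell=\int_0^1\big[\alpha_\ell(u+(\theta\cdot b)e_j,s)(1+\theta\cdot\partial_{u_j}b)-\alpha_\ell(u,s)\big]\,ds .$$
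By (5), they converge uniformly for $|\theta|\le1$ to the same expressions with $\bar\alpha$. At $\theta=0$, these limits equal $B_j(u)$ and $0$. Hence $\|B_j^{-1}\partial_\theta A_\ell-I\|\le\frac12$ on a fixed ball around $\theta=0$, for all $u$ and all large $\ell$.

For large $\ell$, the map $\theta\mapsto\theta-B_j^{-1}(A_\ell(u,\theta)-V_{\ell j}(u))$ is a contraction of that ball. Its fixed point $\theta_{\ell j}(u)$ is continuous in $u$, tends to zero uniformly, and solves
$$A_\ell(u,\theta_{\ell j}(u))=V_{\ell j}(u).\tag{6}$$
By the implicit function theorem,
$$\partial_{u_j}\theta_{\ell j}=(\partial_\theta A_\ell)^{-1}(\Delta_{\ell j}-\partial_{u_j}A_\ell).$$
This derivative is continuous and also tends to zero uniformly.

Define
$$H_{3,\ell}(u,s)=\Big(u+\sum_j(\theta_{\ell j}(u)\cdot b_j(u,s))\,e_j,\ s\Big).$$
For $s\in I_j$, this map changes only $u_j$, with derivative $1+o(1)$. It is therefore admissible for large $\ell$. Differentiating (6) in $u_j$ gives
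$$\int_{I_j}(H_{3,\ell}^*\alpha_\ell-\alpha_\ell)\,ds=\Delta_{\ell j}.$$
Summing over $j$ shows that $H=H_1H_{2,\ell}H_{3,\ell}$ satisfies $\int_0^1H^*\omega\,ds=v$.

**Step 4: restoring the measure.** The first component of the last identity reads $\int_0^1J_H\,ds=1$. Thus
$$W(u,\sigma)=\Big(u,\int_0^\sigma J_H(u,s)\,ds\Big)$$
is a homeomorphism of $C$ with Jacobian $J_H$. The map $F=HW^{-1}$ preserves measure, and substitution gives $\int_0^1\omega(F(u,s))\,ds=v$.

It remains to compare $W(u,\sigma)$ with $H(u,\sigma)$. Their $U$-coordinates differ by at most $2/N+o(1)$. The height of $H(u,\sigma)$ is within $1/N$ of $\sigma$. Since $[\alpha_\ell]_1>0$, $J_{H_{3,\ell}}\to1$ and $\theta_{\ell j}\to0$, (5) shows that the height of $W(u,\sigma)$ is
$$\int_0^\sigma[\bar\alpha(u,s)]_1\,ds+o(1)$$
uniformly. By (4), the heights differ by at most $2/N+o(1)$. Taking $\ell$ large completes the proof. ∎

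### A.2 Proof for Theorem 4.2

**Step 1: cylindrical coordinates.** Let $U_m=(\mathbb R/\mathbb Z)^{d_m-1}$ and $C_m=U_m\times[0,1]$. Polar coordinates identify $(\mathbb R/\mathbb Z)\times\mathbb R$ with $\mathbb R^2\setminus\{0\}$. Applying them $d_m-1$ times identifies $U_m\times(0,1)$ smoothly with an open subset of $\mathbb R^{d_m}$ whose complement is null.

On a connected oriented manifold, two positive smooth volume forms with the same finite total volume are related by a diffeomorphism (Greene & Shiohama, 1979). By A1, we can therefore choose the identification so that $z^{(m)}$ is uniform on $C_m$. We work in these coordinates. Modalities with $d_m=1$ need no further change.

**Step 2: alternation.** We maintain measure-preserving homeomorphisms $Q_m$ of $C_m$ and powers of two $N_m$. With $(u_m,s_m)=Q_m^{-1}(z^{(m)})$, the invariant is
$$\mathbb E\prod_m f_m(u_m)=\prod_m\int f_m\qquad\text{for all }f_m\in\mathcal V_{N_m}.\tag{7}$$
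It holds initially with $Q_m=\mathrm{id}$ and $N_m=1$. We visit the modalities with $d_m\ge2$ cyclically.

When visiting $m$, let $\psi$ range over the span of the products $\prod_{l\ne m}f_l(u_l)$, with $f_l\in\mathcal V_{N_l}$. The functions
$$(u,s)\mapsto\mathbb E[\psi\mid z^{(m)}=Q_m(u,s)]$$
form a finite-dimensional space containing $1$. They are bounded, and continuous on $U_m\times(0,1)$ by A1 and Scheffé's lemma. Let $\omega$ list a basis that starts with $1$. By A2, its values on every nonempty open set span. By (7), it satisfies (1) with $N=N_m$.

Replace $Q_m$ by $Q_mF$, with $F$ from Lemma A.1. Now $\mathbb E[\psi\mid u_m]=\mathbb E\psi$ for every such $\psi$. Hence (7) holds for every continuous $f_m$, and we may enlarge $N_m$ freely.

At stage $t$, enlarge $N_m$ so that $3/N_m<2^{-t}$ and the current $Q_m$ maps points within distance $3/N_m$ to points within distance $2^{-t}$. The next visit to $m$ then changes both $Q_m$ and $Q_m^{-1}$ by at most $2^{-t}$ in the uniform metric.

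**Step 3: the limit.** The maps and their inverses converge uniformly. The limits are mutually inverse, so they are measure-preserving homeomorphisms of $C_m$. They preserve its interior by invariance of domain.

For fixed test functions, (7) holds at all late stages and passes to the limit by bounded convergence. The test functions are dense, so the limiting $u_1,\dots,u_M$ are independent and uniform.

Restrict each limiting map to the open cube $(0,1)^{d_m}\subset C_m$. Precompose it with the coordinatewise normal distribution function, and undo the identification of Step 1. This gives a continuous injection $\Phi_m:\mathbb R^{d_m}\to\mathbb R^{d_m}$ whose image has full measure. With $\gamma$ the standard normal density, $\hat z=\Phi^{-1}(z)$ has density
$$\gamma(\hat z)\,\frac{p}{\prod_mp_m}(\Phi(\hat z)),$$
which is positive and continuous. Its $n-M$ source coordinates are independent standard normals. By the chain rule, $\hat z$ is Markov to the hub graph.

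**Step 4: entanglement.** In any modality, we may replace $\hat z^{(m)}=(u,s)$ by $(Ou,s+c\cdot u)$ with $O$ orthogonal. The sources remain independent.

For each $z_j$, at most one linear functional of $\hat z^{(m)}$, up to scale, is an invertible function of $z_j$. Otherwise two linearly independent functionals would determine each other, although they have a joint density. A generic $c$ makes the hub avoid these finitely many functionals. If $d_m\ge3$, a generic $O$ does the same for the sources.

If $d_m=2$, the map $\Phi_m$ comes from a homeomorphism of the open cylinder onto $\mathbb R^2\setminus\{0\}$. Every curve $s\mapsto\Phi_m(u,s)$ therefore tends to the origin at one end. If a component $z_j$ of this modality were a function of $u$, it would be constant along almost every such curve, and hence zero almost surely. This is impossible. ∎

### A.3 Proof for Theorem 4.3

Condition 4.1 is checked in Appendix A.5. Almost surely, the means have three properties:

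1. They are dense in $[0,1]^n$.
2. For each $m$, any $d_m+1$ of the projections $a_k^{(m)}$ are affinely independent.
3. For each $m$, distinct sets of $d_m+1$ indices give distinct sums of these projections.

Fix such means, a representation, and a topological order of its graph. Fix a modality $m$, and write $d=d_m$, $x=z^{(m)}$, $y=z^{(-m)}$ and $a_k=(a_k',a_k'')$ accordingly. Write $\hat z^{(m)}=(u,s)$, where $s$ is the last vertex of this modality. Suppose a vertex $t$ of another modality is not adjacent to $s$.

**Step 1: a conditional independence.** Apply the ordered Markov property at the later of $s$ and $t$. Since all of $u$ precedes $s$, we obtain
$$s\perp\!\!\!\perp t\mid(u,w),$$
where $w$ is a set of vertices outside modality $m$, not containing $t$. Both $t$ and $w$ are functions of $y$.

Give $y$ the standard normal law, which has the same null sets as its true law. Let $\gamma_w$ be its conditional law given $w$. Fix disjoint open intervals $B_0,\dots,B_d$. For almost every $w$, the measure $\gamma_w$ has all exponential moments. It also gives each event $\{t\in B_i\}$ positive mass, because $\hat z$ has a positive density. Put
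$$c_{ik}=2^{-k}e^{-|a_k|^2/2}\int 1\{t\in B_i\}\,e^{a_k''\cdot y}\,d\gamma_w(y),\qquad h_i(x)=\sum_kc_{ik}e^{a_k'\cdot x}.$$
The coefficients are positive and summable, so the $h_i$ are positive and analytic.

By Bayes' rule, $\Pr(t\in B_i\mid x,w)$ equals $h_i(x)$ times a factor that does not depend on $i$. By the conditional independence and Fubini's theorem, we can fix $w$ such that
$$\Theta(x)=(h_1/h_0,\dots,h_d/h_0)$$
agrees almost everywhere with a function of $u$.

**Step 2: the map $\Theta$ has full rank.** The $d+1$ rows $(c_{ik})_k$ are linearly independent. Indeed, a relation with coefficients $\lambda_i$ would make the Laplace transform of $\sum_i\lambda_i1\{t\in B_i\}\gamma_w$ vanish at every $a_k''$. By property 1 and analyticity, this signed measure would be zero. That forces every $\lambda_i=0$.

The Cauchy–Binet formula gives the absolutely convergent expansion
$$\det\big[h_i,\nabla h_i\big]_{i=0}^d=\sum_{|I|=d+1}\det(c_{ik})_{k\in I}\ \det(1,a_k')_{k\in I}\ \exp\Big(x\cdot\sum_{k\in I}a_k'\Big).$$
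By row independence and property 2, some coefficient is nonzero. By property 3, the exponents are distinct. The sum is thus the Laplace transform of a nonzero finite signed measure with compact support. It is a nonzero analytic function, so it vanishes only on a null set. Dividing it by $h_0^{d+1}$ gives $\det D\Theta$.

**Step 3: the contradiction and the count.** Outside a null set, $\Theta$ is locally injective and so has countable fibres. Since $\Theta(x)$ is a function of $u$, the conditional law of $x$ given $u$ is concentrated on a countable set. The same then holds for $s$. This contradicts the existence of a density for $(u,s)$.

The last vertex of each modality $m$ is therefore adjacent to all $n-d_m$ vertices outside it. Edges between two last vertices are counted twice, so the number of cross-modal edges is at least
$$\sum_m(n-d_m)-\binom M2=\kappa.\qquad∎$$

### A.4 Proof for Proposition 4.4

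Index the coordinates of each modality by $\mathbb Z/d$. For $l<m$, let the weight matrix $G_{ml}$ have one zero, in row $l\bmod d$ and column $m\bmod d$. Choose all remaining entries of these matrices algebraically independent over $\mathbb Q$. All other blocks are zero.

Suppose exactly $k\ge1$ of the $T_m$ are not generalized permutations. Replacing the others by the identity changes no count. The field $\mathbb Q(T)$ then has transcendence degree at most $kd^2$.

The entries of $\hat G=T_m^{-1}G_{ml}T_l$ are $d^2$ linear forms in the $d^2-1$ weights of the block. If the zero is at $(i,j)$, their only linear relation, up to scale, is
$$\sum_{a,b}(T_m)_{ia}\,\hat G_{ab}\,(T_l^{-1})_{bj}=0.$$
Call the block *spoiled* if this relation involves at least two entries.

Each exceptional $T_m$ has a row with at least two nonzero entries, and its inverse has such a column. It therefore spoils at least $(M-1)/d-2>4d^2$ blocks. Each block involves two modalities, so more than $2kd^2$ blocks are spoiled.

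In each block, let $\rho$ be the rank of the forms that vanish at the chosen weights. An unspoiled block has $1+\rho$ zeros. A spoiled block has at most $2\rho$, because none of its forms is identically zero and they satisfy only one relation.

The weights satisfy $\sum\rho$ independent linear equations over $\mathbb Q(T)$. Their algebraic independence gives $\sum\rho\le kd^2$. The total number of zeros in these blocks is therefore less than
$$\binom M2-2kd^2+2kd^2=\binom M2,$$
which is their original number of zeros. This proves (S). ∎

### A.5 Models Satisfying Condition 4.1

Write $x=z^{(m)}$ and $y=z^{(-m)}$. Suppose a smooth positive $p(x,y)$ extends holomorphically in $x$ to a strip, with $\int|p(x,y)|\,dy$ locally bounded there. By Cauchy's formula and Fubini's theorem, $\int\psi(y)p(x,y)\,dy$ is then analytic for every bounded $\psi$. Taking $\psi=1$ gives A1, and the identity theorem gives A2.

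For a Gaussian mixture with a common covariance, a bounded imaginary shift multiplies the modulus of each component by the same bounded factor. The criterion follows.

For an additive noise model, let $r_i=z_i-f_i(\mathrm{Pa}(z_i))$, and let $\sigma_i^2$ be the noise variance. An imaginary shift within the strip changes each $r_i$ by a bounded amount. Hence, for some constant $c$,
$$|p(z)|\le c\prod_i\exp\big(-r_i(\operatorname{Re}z)^2/(4\sigma_i^2)\big).$$
Bound the factors of modality $m$ by one, and integrate the other variables in reverse causal order. The result is bounded uniformly in $x$, so the criterion holds. ∎
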